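# HOW MUCH DEPENDENCE CAN THRESHOLD SELECTION TOLERATE? LOWER BOUNDS AND EXACT MINIMAXITY OF SURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Johnstone (1999) proved an oracle inequality, with remainder $O(d^{\eta-1/2})$ per co-ordinate, for a soft threshold chosen by Stein's unbiased risk estimate (SURE) from $d$ observations in rapidly mixing Gaussian noise. We determine the smallest remainder that any data based threshold can achieve in arbitrary stationary Gaussian noise. Up to logarithmic factors and an additive $O(1/d)$, it is the modulus of continuity of the spectral distribution at $1/d$. Thus it tends to zero exactly when the spectrum has no atoms, and Johnstone's rate is attainable exactly when the spectral distribution is Hölder of every order below $1/2$. If the correlations are asymptotic to $Ak^{-\beta}$, $0<\beta<1$, the smallest remainder is asymptotic to $c_\beta Ad^{-\beta}$. SURE attains this constant when $\beta<2/3$. It misses the rate when $\beta>2/3$ and the spectral density is bounded below. A smoothed version attains the constant for every $\beta\in(0,1)$.

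*Key words and phrases:* Correlated data, information inequality, long range dependence, minimax regret, oracle inequalities, soft thresholding, spectral measure, unbiased risk estimate.

## 1. Introduction

Consider the observations

$$x_i=\mu_i+z_i,\qquad i=1,\dots,d,\qquad z\sim N(0,\Gamma),\quad \Gamma_{ii}=1. \tag{1}$$

They represent the standardized wavelet coefficients, at one resolution level, of a signal in correlated noise. Johnstone and Silverman (1997) noted that the unbiased estimate of the risk of soft thresholding does not involve $\Gamma$. Johnstone (1999), called J99 below, proved that its minimizer comes within $O(d^{1/2+\eta})$, in total squared error, of the best fixed threshold. That proof uses a bounded spectral density and mixing coefficients that decay at a high polynomial rate. A remark in Section 2 of J99 leaves open whether the resulting conditions are the right ones.

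This paper finds how far they can be relaxed, for SURE and for every other way of choosing the threshold. Long memory can survive a wavelet transform, because vanishing moments only suppress a spectral pole at the origin. For example, if the time domain correlations are asymptotic to $(-1)^kk^{-\beta}$, those of the finest Haar coefficients are asymptotic to a multiple of $k^{-\beta}$.

For independent noise, the basic oracle inequality is due to Donoho and Johnstone (1995). Later work on the cost of tuning in white noise includes Jiang and Zhang (2013), Tibshirani and Rosset (2019) and Bellec and Zhang (2021). Under correlation, Kotekal and Gao (2023) study minimax rates for sparse means, and Han and Zhang (2026) bound the regret of an empirical Bayes rule against the marginal Bayes rule. We know of no earlier lower bound on the cost that dependence imposes on threshold selection.

### 1.1. Basic definitions and notation

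Let $d\ge8$, $t_d=\sqrt{2\log d}$ and $\eta_t(x)=\mathrm{sgn}(x)(|x|-t)_+$. The loss and risk at threshold $t$ are

$$L(t)=\sum_i\{\eta_t(x_i)-\mu_i\}^2,\qquad r(t)=EL(t)=\sum_i r(t,\mu_i).$$

A *selector* is a measurable function $\tau(x)\in[0,\infty]$, which may depend on $\Gamma$. Its regret and the minimax regret are

$$\mathrm{Reg}(\tau,\mu)=EL(\tau)-\inf_{t\ge0}r(t),\qquad \mathcal R_d=\inf_\tau\sup_{\mu\in\mathbb R^d}\mathrm{Reg}(\tau,\mu).$$

These are totals. Division by $d$ gives the normalization of J99 and of the abstract.

The unbiased risk estimate is

$$U(t)=d+\sum_i x_i^2\wedge t^2-2S(t),\qquad S(t)=\#\{i:|x_i|\le t\}.$$

The *SURE threshold* $\hat t$ is its smallest minimizer on $[0,t_d]$.

To define a smoothed version, let $n=\lceil\log d\rceil$, let $\varphi_l$ be the orthonormal Legendre polynomials on $[-1,1]$, and put

$$\mathcal K(x)=n\sum_{l<n}\varphi_l(0)\varphi_l(nx)\,I\{|x|\le1/n\}.$$

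Obtain $\check U$ from $U$ by replacing $S(t)$ with $\sum_i\int_{-t}^t\mathcal K(s-x_i)\,ds$. Let $\check t$ be the smallest minimizer of $\check U$ on $[0,t_d]$. Neither $\hat t$ nor $\check t$ uses $\Gamma$.

We write $c,C$ for positive constants, absolute unless stated otherwise, and $P$ for a factor of the form $C(\log d)^C$. All three may change from line to line. The relation $A\lesssim B$ means $A\le PB$.

### 1.2. Main results

Suppose first that $z$ is a segment of a stationary Gaussian sequence with correlations $\rho_k=\int e^{ik\xi}F(d\xi)$. Let $\omega(\delta)$ be the supremum of $F(I)$ over arcs $I$ of length $\delta$.

**Theorem 1.** *For every such sequence,*

$$c\,d\,\omega(1/d)-C\ \le\ \mathcal R_d\ \le\ \sup_\mu\mathrm{Reg}(\check t,\mu)\ \lesssim\ d\,\omega(1/d).$$

*The lower bound remains true if $\mu$ is restricted to $\{0\}\cup\{\|\mu\|^2\ge d/4\}$.*

**Corollary 2.** *Fix the stationary sequence and let $d\to\infty$.*

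(a) *If $F$ has no atoms, then $\sup_\mu\mathrm{Reg}(\hat t,\mu)=o(d)$. If $F$ has an atom, every estimator of $\mu$, of threshold form or not, has maximal regret at least $c_Fd$, where $c_F>0$.*

(b) *Let $0<\beta\le1$. Some selector has maximal regret $O(d^{1-\beta+\eta})$ for all $\eta>0$ if and only if $\omega(\delta)=O(\delta^{\beta-\eta})$ for all $\eta>0$. If this holds with $\beta\le2/3$, and $\rho_k\to0$, then $\hat t$ is such a selector.*

The case $\beta=1/2$ is the remainder in Theorem 2(a) of J99. That theorem has a further term for small signals, caused by a pretest. When the pretest level is below $1/12$, this term is at most $1$ in total on the set used in our lower bound. So no selector can satisfy that inequality unless the Hölder condition holds.

To state exact results, let $\phi$ and $\tilde\Phi$ be the standard normal density and upper tail. For $t\ge0$ and $m\in\mathbb R$ define

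$$\begin{aligned}
G(t,m)&=\tilde\Phi(t-m)+\tilde\Phi(t+m), & g(t,m)&=\phi(t-m)+\phi(t+m),\\
b(t,m)&=\tilde\Phi(t-m)-\tilde\Phi(t+m), & a(t,m)&=m\,g(t,m),\\
\psi(t,m)&=tG-g=\tfrac12\partial_tr(t,m), & q(t,m)&=\partial_t\psi+t\psi .
\end{aligned}$$

Let $t_*$ minimize $r(t)$ on $[0,t_d]$. It is unique by Lemma 6. Let $a$ and $b$ be the vectors with entries $a(t_*,\mu_i)$ and $b(t_*,\mu_i)$, and set

$$\kappa=\sum_iq(t_*,\mu_i),\qquad \mathcal Q(\mu)=\frac{a^T\Gamma(2b-a)}{\kappa}.$$

Dependence is measured by the largest eigenvalue $\lambda$ of $\Gamma$ and by $\nu=\max_i\sum_j\Gamma_{ij}^2$. Since $\Gamma^2\le\lambda\Gamma$, we have $1\le\nu\le\lambda$. We show in (3) that $|\mathcal Q|\lesssim\lambda$.

**Theorem 3.** *Let $\Gamma$ be any correlation matrix.*

(a) $\ \sup_\mu|\mathrm{Reg}(\check t,\mu)-\mathcal Q(\mu)|\lesssim\lambda^{7/8}\nu^{1/8}$.

(b) $\ |\mathcal R_d-\sup_\mu\mathcal Q(\mu)|\lesssim\lambda^{7/8}\nu^{1/8}$.

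(c) *If $|\Gamma_{ij}|\le\rho_*<1$ for $i\ne j$, and $\nu_1=\nu+d^{1/3}$, then, with constants depending on $\rho_*$,*

$$\sup_\mu|\mathrm{Reg}(\hat t,\mu)-\mathcal Q(\mu)|\lesssim\lambda^{7/8}\nu_1^{1/8}+\nu_1 .$$

(d) *If $\Gamma\ge c_0I$ with $c_0>0$, then $\sup_\mu\mathrm{Reg}(\hat t,\mu)\ge d^{1/3}/P-P\lambda$, with constants depending on $c_0$.*

For correlations that decay like a power below one, $\nu$ is much smaller than $\lambda$, and Theorem 3 identifies the constant. Put

$$c_\beta=\sup\frac{\int_0^1\!\int_0^1|x-y|^{-\beta}\,a(t,m(x))\,(2b-a)(t,m(y))\,dx\,dy}{\int_0^1q(t,m(x))\,dx}, \tag{2}$$

where the supremum is over $t>0$ and measurable $m:[0,1]\to\mathbb R$ with $\int_0^1\psi(t,m(x))\,dx=0$.

**Theorem 4.** *Let the noise be stationary with $\rho_k\sim Ak^{-\beta}$, where $A>0$ and $0<\beta<1$. Then $0<c_\beta<\infty$ and*

$$\mathcal R_d\sim\sup_\mu\mathrm{Reg}(\check t,\mu)\sim c_\beta A\,d^{1-\beta}.$$

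*If $\beta<2/3$, then also $\sup_\mu\mathrm{Reg}(\hat t,\mu)\sim\mathcal R_d$. If $\beta>2/3$ and there is a spectral density bounded away from zero, then $\sup_\mu\mathrm{Reg}(\hat t,\mu)=d^{1/3+o(1)}$.*

For example, let $z$ be fractional Gaussian noise with Hurst index $H\in(1/2,1)$, so that $\beta=2-2H$. The remainder of J99 is attainable precisely for $H\le3/4$. SURE has a suboptimal rate for $H<5/6$. For $H>5/6$, no selector improves even on its constant, although a competitor may know $\Gamma$.

In Model S of J99, $\lambda$ is bounded, so the regret is $\lesssim d^{1/3}$ for $\hat t$ and $\lesssim1$ for $\check t$. The same holds for the Haar coefficients of fractional Gaussian noise, whose correlations are $O(k^{2H-4})$. One vanishing moment therefore suffices for the single level inequality.

Except in Corollary 2(a), our lower bounds concern soft thresholding with a data based threshold, rather than arbitrary estimators.

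**Outline of paper.** Section 2 collects facts about the noise and the risk function. Section 3 gives a quadratic expansion and deduces the upper bounds. Section 4 proves the lower bounds for all selectors, and Section 5 proves Corollary 2 and Theorem 4. Three arguments specific to the unsmoothed criterion are in the Appendix.

## 2. Properties of the Noise and of the Risk

A sum $\sum f_i(z_i)$ splits into its mean, its *linear part* $\sum z_i\,E\{z_if_i(z_i)\}$, and a remainder, which we call its *nonlinear part*. That the linear part dominates under long memory is the reduction principle of Taqqu (1975) and Dehling and Taqqu (1989). We need only the following standard facts.

**Lemma 5.** (a) *The variance of $\sum f_i(z_i)$ is at most $\lambda\sum Ef_i^2$. The variance of its nonlinear part is at most $\nu\sum Ef_i^2$.*

(b) *For stationary noise, the three quantities $\lambda$, $d\,\omega(1/d)$ and $d^{-1}\max_{s\in\{\pm1\}^d}s^T\Gamma s$ agree up to absolute constant factors.*

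**Proof.** (a) Let $c_{il}$ be the coefficients of $f_i$ in the orthonormal Hermite basis. By Mehler's formula, degree $l$ contributes $\sum_{ij}\Gamma_{ij}^lc_{il}c_{jl}$ to the variance. For $l\ge2$, the matrix $(\Gamma_{ij}^l)$ has absolute row sums, and hence norm, at most $\nu\le\lambda$.

(b) Let $T(\xi)=\sum w_ke^{ik\xi}$ with $\|w\|=1$. Divide the circle into $\lceil2\pi d\rceil$ equal arcs $I$. Then

$$\sum_I\sup_I|T|^2\le2d\int|T|^2+2\int|TT'|\le Cd,$$

so $\lambda\le Cd\,\omega(1/d)$.

Next let $I$ be an arc of length $1/d$ with centre $\xi_1$, and take $w_k=e^{-ik\xi_1}$. Then $|T|\ge d\cos(1/2)$ on $I$. So the real or the imaginary part of $w$ is a vector $s\in[-1,1]^d$ with $s^T\Gamma s\ge cd^2F(I)$. By convexity a sign vector does as well. Finally, $s^T\Gamma s\le\lambda d$. ∎

Write $G(t)$, $\psi(t)$ and $q(t)$ for sums over $m=\mu_1,\dots,\mu_d$. For $t\in[0,t_d]$ put

$$N=G(t_*),\qquad h=t-t_*,\qquad \bar G(t)=G(t\wedge t_*),\qquad \Psi(t)=r(t)-r(t_*).$$

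Mousavi, Maleki and Baraniuk (2018) showed that $r$ is quasi-convex. The next lemma is a quantitative version, uniform in $\mu$. It starts from the formula for $\partial_m\psi$, which also appears in the Appendix of J99.

**Lemma 6.** (a) *The functions $G,a,b,\psi,q$ and their partial derivatives up to order two are bounded in absolute value by $C(1+t)^CG(t,m)$. Also $|b|\le G$, $|a|\le C(1+t)^2G$ and $|\nabla\log G|\le C(1+t)$.*

(b) $q(t,m)\ge c(1+t)^{-2}G(t,m)$.

(c) *The minimizer $t_*$ is unique and positive, and $\psi(t_*)\le0$, with equality if $t_*<t_d$. Moreover $1\lesssim N\le C(1+t_*)\,d\,\phi(t_*)$. In particular $N\lesssim1$ if $t_*>t_d-1/t_d$.*

(d) *On $[0,t_d]$ we have $|\psi(t)|\gtrsim G(t)|h|$ and $\Psi(t)\gtrsim\bar G(t)h^2$.*

**Proof.** By symmetry take $m\ge0$ in the scalar statements.

1°. For each fixed $l\ge0$,

$$(1+m)^lg(t,m)\le C_l(1+t)^{l+1}G(t,m).$$

For $m\le t$ this follows from Mills' ratio. For $m>t$ it follows from $G\ge1/2$. Each function in (a) is bounded by a polynomial in $(t,m)$ times $g$, plus a polynomial in $t$ times $G$. Both partial derivatives of $G$ are bounded by $g$. This proves (a).

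2°. Differentiation gives

$$\partial_m\psi=a,\qquad \partial_mq=m^2\,\partial_mG,\qquad q(t,0)=E(|z_1|-t)_+^2,$$

and $0\le\partial_mG\le g$. Put $m_0=1/(1+t)$. By (a),

$$q(t,0)\ge m_0^2\,G(t+m_0,0)\ge c\,m_0^2\,G(t,m_0).$$

Integrating in $m$ gives

$$q(t,m)\ge q(t,0)+m_0^2\{G(t,m)-G(t,m_0)\}_+,$$

which proves (b). In the same way,

$$\psi(t,m)\ge-g(t,0)+m_0\{G(t,m)-G(t,m_0)\}.$$

Hence $\psi(t)\le0$ implies $G(t)\le C(1+t)\,d\,\phi(t)$.

3°. We have $(\psi/\phi)'=q/\phi>0$ and $\psi(0)<0$. Together with 2° and $N\ge d\,G(t_d,0)$, this gives (c). It also gives

$$|\psi(t)|\ge\phi(t)\Big|\int_{t_*}^tq(s)/\phi(s)\,ds\Big|.$$

On subintervals of $[0,t_d]$ of length $1/t_d$, both $G$ and $\phi$ vary by bounded factors. Restricting the integral to points within $1/t_d$ of $t$, and using (b), proves the first part of (d). For the second part, integrate the first over the interval of length $\min(|h|,1/t_d)$ whose left endpoint is $t\wedge t_*$. ∎

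Any vector $w$ satisfies $\|\Gamma w\|_\infty\le\sqrt\nu\,\|w\|_2$, and so

$$w^T\Gamma w\le\min\{\lambda\|w\|_2^2,\ \sqrt\nu\,\|w\|_1\|w\|_2\}.$$

If $|w_i|\lesssim G(t,\mu_i)$, then $\|w\|_1+\|w\|_2^2\lesssim G(t)$. In that case $w^Tz$ has standard deviation $\lesssim\nu^{1/4}G(t)^{3/4}$.

Define $X=a^Tz/\sqrt\kappa$ and $Y=b^Tz/\sqrt\kappa$, so that $\mathcal Q=E(2XY-X^2)$. Since $N\lesssim\kappa\lesssim N$,

$$EX^2+EY^2+|\mathcal Q(\mu)|\lesssim\min\{\lambda,\sqrt{\nu N}\}. \tag{3}$$

**Large thresholds.** For almost every $t$,

$$\tfrac12L'(t)=\sum_if_i(t),\qquad f_i(t)=I\{|x_i|>t\}\{t-z_i\,\mathrm{sgn}\,x_i\}. \tag{4}$$

Since $f_i(t)\ge-(|z_i|-t)_+$, every $t\ge t_d$ satisfies $L(t)\ge L(t_d)-\sum(|z_i|-t_d)_+^2$. The last sum has mean at most $de^{-t_d^2/2}=1$. So replacing $\tau$ by $\tau\wedge t_d$ raises the risk by at most $1$, and $r(t_*)\le\inf_tr(t)+1$. These units are absorbed by our error terms. From now on selectors take values in $[0,t_d]$.

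## 3. Sharp Oracle Inequalities

We measure the distance from $t$ to $t_*$ by

$$u=u(t)=\mathrm{sgn}(h)\sqrt{\Psi(t)}.$$

Call a process $D$ on $[0,t_d]$ *$v$-small* if, uniformly in $\mu$ and $0<\epsilon\le1$,

$$E\sup_t\{|D(t)|-\epsilon\Psi(t)\}_+\lesssim v\epsilon^{-3}.$$

A fixed linear combination of $v$-small processes is $v$-small. Let $S_2(t)$ be the nonlinear part of $S(t)$.

**Proposition 7.** *For every $\Gamma$, the following processes are $\nu$-small:*

(i) $\ L(t)-L(t_*)-u^2-2(X-Y)u$;

(ii) $\ \check U(t)-\check U(t_*)-u^2-2Xu$;

(iii) $\ U(t)-U(t_*)-u^2-2Xu+2\{S_2(t)-S_2(t_*)\}$;

(iv) $\ Yu-h\,b^Tz$.

**Proof.** 1°. *Means and linear parts.* Let $Z_a(s)=\sum a(s,\mu_i)z_i$, and define $Z_b$ likewise. In (4), direct integration gives $Ef_i=\psi(t,\mu_i)$ and $Ez_if_i=(a-b)(t,\mu_i)$. So $L(t)-L(t_*)$ has mean $u^2$ and linear part $2\int_{t_*}^t(Z_a-Z_b)$.

For a function of $x_i$ alone, the linear coefficient is the derivative of its mean in $\mu_i$. So $U(t)-U(t_*)$ has mean $u^2$ and linear part $2\int_{t_*}^tZ_a$.

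The kernel $\mathcal K$ reproduces polynomials of degree below $n$, and $|\mathcal K|\le n^3$. Taylor's formula and $\|\phi^{(l)}\|_\infty\le l!$ give

$$\|\mathcal K*\phi-\phi\|_\infty+\|\mathcal K*\phi'-\phi'\|_\infty\le Cn^{3-n}\le Cd^{-2}.$$

Hence the mean and linear part of $\check U$ differ from those of $U$ by a process whose supremum has expectation $O(1)$.

2°. *Nonlinear parts.* The derivatives at $s$ of $L$, of $\check U$ and of $\sum x_i^2\wedge s^2$ are sums whose $i$th term has second moment $\lesssim G(s,\mu_i)$. For the kernel terms this follows from the support of $\mathcal K$ and Lemma 6(a). For (4), split at $|z_i|=t_d^2$ and use $G(s,\mu_i)\ge G(t_d,0)$.

By Lemma 5, the nonlinear part $D_2(s)$ of any of these derivatives has variance $\lesssim\nu G(s)$. Now

$$\Big|\int_{t_*}^tD_2\Big|\le\epsilon\Psi(t)+\int_0^{t_d}\{|D_2(s)|-\epsilon|\psi(s)|\}_+\,ds.$$

Any random variable $W$ and any $y>0$ satisfy

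$$E(|W|-y)_+\le\min\{(EW^2)^{1/2},\ EW^2/y\}. \tag{5}$$

By Lemma 6(d), the last integrand therefore has mean $\lesssim\min\{\sqrt{\nu d},\ \nu/(\epsilon|s-t_*|)\}$. Splitting at $|s-t_*|=1/d$ shows that the integral has mean $\lesssim\nu/\epsilon$.

3°. *Freezing the linear parts.* Let $Z$ be $Z_a$ or $Z_b$. Then

$$\Big|\int_{t_*}^tZ-hZ(t_*)\Big|\le|h|\,\Big|\int_{t_*}^t|Z'(s)|\,ds\Big|.$$

A centred Gaussian variable with standard deviation $\varsigma$ is bounded in absolute value by $t_d^2\varsigma$ plus an overshoot with second moment at most $\varsigma^2e^{-t_d^4/2}$. Here and below, such overshoots contribute less than any power of $1/d$ in expectation.

The standard deviation of $Z'(s)$ is $\lesssim\nu^{1/4}G(s)^{3/4}$. Apart from overshoots, the right side above is therefore

$$\lesssim h^2\nu^{1/4}\bar G(t)^{3/4}\lesssim\nu^{1/4}\Psi(t)^{3/4}.$$

This is $\nu$-small, by Young's inequality

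$$P\nu^{1/4}y^{3/4}\le\epsilon y+P^4\nu\epsilon^{-3}. \tag{6}$$

4°. *Change of scale.* Put $\tilde h=u/\sqrt\kappa$. It remains to show that $Z(t_*)(h-\tilde h)$ is $\nu$-small, which also gives (iv). Lemma 6(d) gives $|h|\lesssim|\tilde h|$, and so $|h-\tilde h|\lesssim|\tilde h|$.

If $t_*=t_d$, then $N\lesssim1$ and $EZ(t_*)^2\lesssim1$. The claim follows from $P|Z(t_*)u|\le\epsilon u^2+P^2Z(t_*)^2/\epsilon$.

Let $t_*<t_d$. For $|h|\le1/t_d$, Taylor's formula gives $|\Psi-\kappa h^2|\lesssim N|h|^3$, whence $|h-\tilde h|\lesssim h^2\lesssim\tilde h^2$. For larger $|h|$ we have $|\tilde h|\gtrsim1$, so again $|h-\tilde h|\lesssim\tilde h^2$. Thus $|h-\tilde h|\lesssim|\tilde h|^{3/2}$ throughout. Apart from an overshoot,

$$|Z(t_*)(h-\tilde h)|\lesssim\nu^{1/4}(N\tilde h^2)^{3/4}\lesssim\nu^{1/4}\Psi^{3/4},$$

and (6) applies. ∎

The jumps of $U$ produce a cube root term, of the kind studied by Kim and Pollard (1990). Removing such a term by kernel smoothing is an idea of Horowitz (1992). The following bound is proved in the Appendix.

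**Lemma 8.** *Under the hypothesis of Theorem 3(c), for every $\epsilon>0$,*

$$E\sup_t\{|S_2(t)-S_2(t_*)|-\epsilon\Psi(t)\}_+\lesssim(d/\epsilon)^{1/3}+d^{1/4}+\nu(1+1/\epsilon).$$

**Proof of Theorem 3(a) and (c).** The quadratic $u^2+2Xu$ is minimized at $-X$. Let $u_0$ be the point of $[u(0),u(t_d)]$ nearest to $-X$, and let $\Delta=|u_0+X|$. Both $|u_0|$ and $\Delta$ are at most $|X|$. We first show that

$$E\Delta^2\lesssim\nu. \tag{7}$$

If $N\le\nu$ or $t_*>t_d-1/t_d$, this follows from (3).

Otherwise $\psi(t_*)=0$, that is, $\sum g(t_*,\mu_i)=t_*N$. Splitting at $|\mu_i|=2t_d^2$ shows that $|a_i|\lesssim g(t_*,\mu_i)+1/d$. So $X$ has standard deviation

$$\lesssim N^{-1/2}\nu^{1/4}(t_*N+1)^{3/4}.$$

By Lemma 6(d), both $|u(0)|$ and $u(t_d)$ are $\gtrsim N^{-1/2}\,t_*N$. Apart from an overshoot, (6) now gives $\Delta\lesssim\nu N^{-1/2}\le\sqrt\nu$. This proves (7).

Take $\epsilon=\frac18(\nu/\lambda)^{1/4}$ and $\check u=u(\check t)$. Let $\mathcal E$ be the sum of the suprema that define smallness in (i) and (ii). Then $E\mathcal E\lesssim\nu\epsilon^{-3}\lesssim\epsilon\lambda$. Since $\check t$ minimizes $\check U$,

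$$(\check u+X)^2\le\Delta^2+\epsilon(\check u^2+u_0^2)+2\mathcal E\le\Delta^2+2\epsilon(\check u+X)^2+3\epsilon X^2+2\mathcal E.$$

Hence $E(\check u+X)^2\lesssim\epsilon\lambda$. By (i), $L(\check t)-L(t_*)$ lies within $\epsilon\check u^2+\mathcal E$ of

$$2XY-X^2+(\check u+X)^2-2Y(\check u+X).$$

Take expectations, and use (3) and the Cauchy–Schwarz inequality. The result is $|\mathrm{Reg}(\check t,\mu)-\mathcal Q(\mu)|\lesssim\sqrt\epsilon\,\lambda$, which is (a).

By (iii) and Lemma 8, $U(t)-U(t_*)-u^2-2Xu$ is $\nu_1$-small. The same argument with $\epsilon=\frac18\min(1,\nu_1/\lambda)^{1/4}$ proves (c). ∎

## 4. Lower Bounds for Arbitrary Selectors

The loss contains the term $-2h\,b^Tz$. Moving $\mu$ in the direction $\Gamma b$ changes the best threshold, and the noise can imitate such a move. A selector that follows the best threshold must therefore be correlated with $b^Tz$. The next lemma makes this precise. It is a form of the information inequality method of Hodges and Lehmann (1951), with the cosine prior used by Bickel (1981).

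**Lemma 9.** *Let $\mu_\xi\in\mathbb R^d$ and $t_\xi\in\mathbb R$ be continuously differentiable for $|\xi|\le\xi_0$, with $\dot\mu_\xi=\Gamma b_\xi$. Let $w(\xi)=\xi_0^{-1}\cos^2(\pi\xi/2\xi_0)$. For a bounded selector $\tau$, put $h=\tau(\mu_\xi+z)-t_\xi$. Then for every $\theta>0$,*

$$\int E\{\theta h^2-2h\,b_\xi^Tz\}\,w\,d\xi\ \ge\ -2\int\dot t_\xi\,w\,d\xi-\frac{\pi^2}{\theta\xi_0^2}.$$

**Proof.** The path lies in a translate of the range of $\Gamma$. Differentiating the Gaussian density there gives $\frac{d}{d\xi}E\tau=E(\tau\,b_\xi^Tz)$. With $y(\xi)=Eh$, this reads $E(h\,b_\xi^Tz)=\dot t_\xi+\dot y$. Also $Eh^2\ge y^2$, and

$$\int(\theta y^2-2\dot y)w=\int(\theta y^2w+2y\dot w)\ge-\frac1\theta\int\frac{\dot w^2}{w}=-\frac{\pi^2}{\theta\xi_0^2}.\qquad∎$$

**Proof of Theorem 3(b).** The upper bound follows from (a). Fix $\mu^0$, with associated $t_*$ and $N$, and let $\epsilon=\frac18(\nu/\lambda)^{1/4}$. We show that $\mathcal R_d\ge\mathcal Q(\mu^0)-P\epsilon\lambda$.

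The regret at $\mu=0$ is nonnegative. By (3), we may therefore assume that $t_*\le t_d-1/t_d$ and $\epsilon\le1/P_0$, where $P_0$ is a logarithmic factor of our choice.

1°. *Stability.* Let $\|\mu-\mu^0\|_\infty\le\epsilon$. By Lemma 6(a), $|\sum\psi(t_*,\mu_i)|\lesssim\epsilon N$. Lemma 6(d), applied to $\mu$, then gives $|t_*(\mu)-t_*|\lesssim\epsilon$.

For $P_0$ large, $t_*(\mu)$ is thus an interior simple root of $\psi$, and so is smooth in $\mu$. The $i$th terms of $a$, $b$, $\kappa$ and $N$ change by $\lesssim\epsilon\,G(t_*,\mu_i^0)$. Consequently

$$N/2\le N(\mu)\le2N,\qquad|\mathcal Q(\mu)-\mathcal Q(\mu^0)|\lesssim\epsilon\lambda.$$

2°. *The path.* Solve $\dot\mu_\xi=\Gamma b(\mu_\xi)$ starting from $\mu^0$. Its speed in the supremum norm is at most $\sqrt{2\nu N}$. So it stays in the cube of 1° for $|\xi|\le\xi_0=\epsilon/\sqrt{2\nu N}$. Implicit differentiation shows that $t_\xi=t_*(\mu_\xi)$ satisfies

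$$\dot t_\xi=-a^T\Gamma b/\kappa=-E(XY),$$

with all quantities evaluated at $\mu_\xi$.

3°. *The bound.* We have $(1-2\epsilon)u^2+2Xu\ge-X^2/(1-2\epsilon)$. By Lemma 6(d), $\epsilon u^2\ge\theta h^2$ with $\theta=\epsilon N/P$. Parts (i) and (iv) of Proposition 7, evaluated at $t=\tau$, give

$$\begin{aligned}\mathrm{Reg}(\tau,\mu_\xi)&\ge E\{(1-\epsilon)u^2+2Xu-2h\,b^Tz\}-P\epsilon\lambda\\&\ge-EX^2+E\{\theta h^2-2h\,b^Tz\}-P\epsilon\lambda.\end{aligned}$$

Average against $w$ and apply Lemma 9. Since $1/(\theta\xi_0^2)\lesssim\nu\epsilon^{-3}\lesssim\epsilon\lambda$, the average regret is at least $\int\mathcal Q(\mu_\xi)\,w\,d\xi-P\epsilon\lambda$. Step 1° completes the proof. ∎

**Proof of Theorem 1.** The upper bound follows from Theorem 3(a), (3) and Lemma 5(b). For the lower bound we must show that $\mathcal R_d\ge c\lambda-C$.

Here $\nu$ may be comparable to $\lambda$, and then a selector might profit from the nonlinear part of the loss. To prevent this, we make all but a small random fraction $p$ of the means very large. The cost of following the best threshold will be of order $p\lambda$, while the possible profit is $O(p^2\lambda+1)$. We use three absolute constants, chosen in this order: $p$ small, $K$ large and $\delta$ small.

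1°. *The case $\lambda\ge\delta d$.* Let $\mu$ be a leading eigenvector of $\Gamma$ with $\|\mu\|^2=16d$. For any estimator $\hat\mu$, let $\mathcal A=\{\|\hat\mu\|^2>d\}$.

If $\Pr_\mu(\mathcal A)\le1/2$, the risk at $\mu$ is at least $9d/2$, whereas the threshold $t=0$ has risk $d$. Otherwise the Cauchy–Schwarz inequality gives

$$\Pr{}_0(\mathcal A)\ge\Pr{}_\mu(\mathcal A)^2e^{-\|\mu\|^2/\lambda}\ge e^{-16/\delta}/4.$$

The ideal risk at the origin is zero. In either case the maximal regret is at least $de^{-16/\delta}/4$. Since $\lambda\le d$, this suffices.

2°. *A prior for $\lambda<\delta d$.* Changing the signs of co-ordinates preserves the problem. By Lemma 5(b) we may assume that

$$\sigma^2:=\mathbf 1^T\Gamma\mathbf 1\ge cd\lambda.$$

Put $v=\Gamma\mathbf 1$, so that $\sum v_i=\sigma^2$ and $\|v\|^2\le\lambda\sigma^2$. Let $\xi_0=K/\sigma$ and $I=\{i:\xi_0|v_i|\le1/2\}$. At most $4K^2\lambda<d$ indices lie outside $I$.

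Let $e_i$ be independent Bernoulli variables, independent of $z$, with means $p_i=p$ on $I$ and $p_i=0$ elsewhere. For $|\xi|\le\xi_0$ set $m_i=1+\xi v_i$ and

$$\mu_{\xi,i}=\begin{cases}m_i,&e_i=1,\\ B+\xi v_i,&e_i=0.\end{cases}$$

Then $m_i\in[1/2,3/2]$ on $I$, and $\|\mu_\xi\|^2\ge d/4$ for large $B$.

Define $L^\circ$ by replacing the $i$th term of $L$ with $(z_i-t)^2$ whenever $e_i=0$. As $B\to\infty$ with $d$ fixed, $E\sup_{t\le t_d}|L-L^\circ|\to0$ uniformly in $\xi$. Fix $B$ so that this is at most $1$.

With $f_i$ as in (4) for the mean $m_i$,

$$\tfrac12L^{\circ\prime}(t)=\bar\psi_\xi(t)-\mathbf 1^Tz+\sum e_iz_i-tW+R(t), \tag{8}$$

where $W=\sum(e_i-p_i)$ and

$$\bar\psi_\xi(t)=\sum\{(1-p_i)t+p_i\psi(t,m_i)\},\qquad R(t)=\sum\{e_if_i(t)-p_i\psi(t,m_i)\}.$$

3°. *The comparison threshold.* For small $p$ we have $3d/4\le\bar\psi_\xi'(t)\le5d/4$ for all $t\ge0$. Also $-pd\le\bar\psi_\xi(0)<0$. So $\bar\psi_\xi$ has a unique root $t_\xi\in(0,1)$, and this root does not depend on $(e_i)$.

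We have $\sum_{i\notin I}|v_i|\le2\xi_0\|v\|^2\le2K\lambda\sigma$, and $a$ is Lipschitz on $[0,1]\times[1/2,3/2]$. Hence

$$\sum_{i\in I}a(t_\xi,m_i)v_i\ge a(t_\xi,1)\sigma^2-CK\lambda\sigma\ge c\sigma^2.$$

The last step holds for small $\delta$, because $\lambda\le C\sqrt\delta\,\sigma$. Implicit differentiation now gives

$$\dot t_\xi\le-cp\sigma^2/d. \tag{9}$$

4°. *The nuisance terms.* Conditioning on $z$ and using Lemma 5(a), we find for any functions $\zeta_i$ that

$$\mathrm{Var}\sum_{i\in I}e_i\zeta_i(z_i)\le(p^2\lambda+1)\sum_{i\in I}E\zeta_i^2.$$

Put $\Lambda=d(p^2\lambda+1)$ and $h=t-t_\xi$. Since the $m_i$, $i\in I$, are bounded,

$$ER(t)^2\le C\Lambda e^{-2t},\qquad E\{R(t)-R(t_\xi)\}^2\le C\Lambda|h|\quad(|h|\le1).$$

The ratio $|\int_{t_\xi}^tR|/|h|$ is bounded, for all $t\ge0$, by

$$M_1=|R(t_\xi)|+\int_0^{t_\xi+1}\frac{|R(s)-R(t_\xi)|}{|s-t_\xi|}\,ds+\int_0^\infty|R(s)|\,ds.$$

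By Minkowski's inequality, $M=M_1+|\sum e_iz_i|+|W|$ satisfies $EM^2\le C\Lambda$. Integrating (8), for $t\le t_d$,

$$\begin{aligned}L^\circ(t)-L^\circ(t_\xi)&\ge\tfrac34dh^2-2h\,\mathbf 1^Tz-2M|h|-Wh^2\\&\ge\tfrac14dh^2-2h\,\mathbf 1^Tz-4M^2/d-t_d^2(W-d/4)_+.\end{aligned}$$

The last term has bounded mean, by Hoeffding's inequality.

5°. *Conclusion.* The ideal risk at $\mu_\xi$ is at most the risk of the fixed threshold $t_\xi$. Apply Lemma 9 conditionally on $(e_i)$, with $b_\xi=\mathbf 1$ and $\theta=d/4$. By (9), the average regret of any selector is at least

$$\Big(2cp-\frac{4\pi^2}{K^2}\Big)\frac{\sigma^2}{d}-C(p^2\lambda+1).$$

Here $c$ and $C$ do not depend on $p$ or $K$, and $\sigma^2/d\ge c\lambda$. Choosing $p$ small and then $K$ large gives $c\lambda-C$. ∎

## 5. Consequences for Stationary Noise

**Proof of Corollary 2.** The Appendix shows that, for every $\Gamma$,

$$\sup_\mu\mathrm{Reg}(\hat t,\mu)\le Cd\,(\lambda/d)^{1/10}. \tag{10}$$

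If $F$ has no atoms, then $\omega(1/d)\to0$, and so $\lambda/d\to0$. If $F$ has an atom, then $\lambda/d$ is bounded below, and step 1° of the last proof applies to every estimator. This proves (a).

The equivalence in (b) follows from Theorem 1 and the monotonicity of $\omega$. If $\rho_k\to0$, then $\sup_{k\ge1}|\rho_k|<1$, because $|\rho_k|=1$ would force $|\rho_{lk}|=1$ for all $l$. Theorem 3(c) then gives $\mathrm{Reg}(\hat t,\mu)\lesssim\lambda+d^{1/3}$. ∎

**Proof of Theorem 4.** Row sums and the test vector $\mathbf 1$ show that $\lambda\asymp d^{1-\beta}$. Also $\nu=O(d^{(1-2\beta)_+}\log d)$. So $\nu/\lambda$ decays polynomially, and so does $\nu_1/\lambda$ if $\beta<2/3$. By Theorem 3, it remains to show that

$$\sup_\mu\mathcal Q(\mu)\sim c_\beta Ad^{1-\beta},\qquad0<c_\beta<\infty.$$

Constants may now depend on the correlation sequence. Theorems 1 and 3(b) already give $\sup_\mu\mathcal Q\ge cd^{1-\beta}$ for large $d$.

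1°. *Large $t_*$.* The numbers $G(t_*,\mu_j)$ lie in $[0,1]$ and sum to $N$. Therefore $\sum_j|\Gamma_{ij}|\,G(t_*,\mu_j)\le C(1+N)^{1-\beta}$. Lemma 6 yields

$$|\mathcal Q(\mu)|\le C(1+t_*)^6(1+N)^{1-\beta}\le Ct_d^6+C(1+t_*)^7\{d\,\phi(t_*)\}^{1-\beta}.$$

Thus $\sup_\mu\mathcal Q=O(d^{1-\beta})$. For a large fixed $T$ and all large $d$, the supremum may be restricted to $t_*\le T$.

2°. *Bounded $t_*$.* By dominated convergence,

$$d^\beta\,\Gamma_{\lceil dx\rceil,\lceil dy\rceil}\to A|x-y|^{-\beta}\quad\text{in }L_1([0,1]^2).$$

On $[0,T]\times\mathbb R$, the functions $a,b,\psi,q$ are bounded and continuous, and $q$ is bounded away from zero. So, uniformly over $t_*\le T$, the quantity $\mathcal Q(\mu)/(Ad^{1-\beta})$ differs by $o(1)$ from the ratio in (2) at $t=t_*$ and $m(x)=\mu_{\lceil dx\rceil}$. The upper limit is therefore at most $c_\beta$.

Conversely, let $(t,m)$ be admissible in (2). Take step functions $m_d$, on grids of mesh $1/d$, that converge to $m$ in measure. Their optimal thresholds converge to $t$, because $s\mapsto\int\psi(s,m(x))\,dx/\phi(s)$ is strictly increasing. Their ratios in (2) converge by bounded convergence. So the lower limit is at least $c_\beta$.

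The two bounds of order $d^{1-\beta}$ show that $c_\beta$ is positive and finite. ∎

## Appendix

**Proof of Lemma 8.** We may assume that $\rho_*\ge1/2$.

1°. *Increments.* For $s<s'$, let $\zeta_i(z_i)=I\{s<|x_i|\le s'\}$ have Hermite coefficients $c_{il}$. The sum $\sum_l\rho_*^lc_{il}^2$ equals $E\zeta_i(Z)\zeta_i(Z')$ for standard normal $Z,Z'$ with correlation $\rho_*$. The conditional density of $Z'$ given $Z$ is bounded, so this is at most $C(s'-s)E\zeta_i$. For $i\ne j$ it follows that

$$\Big|\sum_{l\ge2}\Gamma_{ij}^lc_{il}c_{jl}\Big|\le C\,\Gamma_{ij}^2(s'-s)(E\zeta_i+E\zeta_j).$$

Hence

$$E\{S_2(s')-S_2(s)\}^2\le\{G(s)-G(s')\}\{1+C\nu(s'-s)\}. \tag{11}$$

2°. *Maxima.* Let $y\ge1$, and let $t$ be either endpoint of the interval $\{\Psi\le y\}$. Cut the interval between $t_*$ and $t$ into at most $d$ cells, on each of which $G$ changes by at most $1$.

Decompose the increments from $t_*$ to the cell endpoints into dyadic blocks, as in the Rademacher–Menshov inequality. By (11) and Lemma 6, their maximum has second moment

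$$\lesssim|G(t)-G(t_*)|(1+\nu|h|)\lesssim\bar G(t)|h|(1+\nu|h|)\lesssim\sqrt{dy}+\nu y.$$

Within a cell, $S$ is monotone and its mean changes by at most $1$. Its linear part oscillates by $\lesssim\max_i|z_i|$, since $|\partial_t\partial_mG|\le t_d^2g+Cd^{-2}$. Therefore $M_y=\sup_{\Psi(t)\le y}|S_2(t)-S_2(t_*)|$ satisfies

$$EM_y^2\lesssim\sqrt{dy}+\nu y.$$

3°. *Peeling.* The supremum in the lemma is at most $M_1+\sum_y(M_y-\epsilon y/2)_+$. Here $y$ runs over $O(\log d)$ powers of two, because $\Psi\le d(1+t_d^2)$. We have $EM_1\lesssim d^{1/4}+\sqrt\nu$.

Apply (5) to the other terms. If $\nu y\ge\sqrt{dy}$, the term has mean $\lesssim\nu/\epsilon$. Otherwise its mean is

$$\lesssim\min\{(dy)^{1/4},\ \epsilon^{-1}(d/y)^{1/2}\}\le(d/\epsilon)^{1/3}.\qquad∎$$

**Proof of Theorem 3(d).** The hypothesis gives $|\Gamma_{ij}|\le1-c_0$ for $i\ne j$, so Lemma 8 applies. We may take $d$ large. Let $\mu=\mathbf 1$. By step 2° of Lemma 6, $\psi(t,1)>0$ for large $t$, so $t_*$ is a fixed interior root.

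Put $h=c_1d^{-1/3}$, $D=U(t_*+h)-U(t_*)$ and $V=S(t_*+h)-S(t_*)$. Write $z=z'+\sqrt{c_0}\,z''$, where $z''$ is standard normal and independent of $z'$.

Given $z'$, the count $V$ is a sum of independent Bernoulli variables with means at most $Ch\le1/2$. Its conditional variance $s^2$ satisfies $s^2\le Cdh$ and $Es^2\ge cdh$. Its conditional fourth central moment is at most $3s^4+s^2$. By Hölder's inequality, its conditional mean absolute deviation from any constant is at least $\frac12s^2(3s^2+1)^{-1/2}$. Hence $E|V-EV|\ge c\sqrt{dh}$.

By Lemma 5(a), $D+2V$ has variance at most $C\lambda dh^2$. Also $0\le ED\le Cdh^2$. For small $c_1$, therefore,

$$E\{U(t_*)-U(\hat t)\}\ge E(-D)_+\ge\tfrac12E|D-ED|-ED\ge cd^{1/3}-C\lambda.$$

Let $\hat u=u(\hat t)$. Use Proposition 7(iii) with $\epsilon=1/2$, and Lemma 8 with $\epsilon=K\ge1$. Together they give

$$E\{U(t_*)-U(\hat t)\}\le2KE\hat u^2+P\{(d/K)^{1/3}+d^{1/4}+\lambda\}.$$

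Taking $K$ to be a large logarithmic factor yields $E\hat u^2\ge d^{1/3}/P-P\lambda$. Finally, Proposition 7(i) with $\epsilon=1/4$, and (3), give $\mathrm{Reg}(\hat t,\mu)\ge\frac12E\hat u^2-P\lambda$. ∎

**Proof of (10).** Let $\chi_t$ be the vector with entries $x_i-\eta_t(x_i)$, and put $V(t)=S(t)-z^T\chi_t$. Then $EV(t)=0$ and $L(t)-U(t)=\|z\|^2-d+2V(t)$. Since $EU(\hat t)\le r(t_*)$, the regret is at most $1+2EV(\hat t)$.

Fix an integer $T\ge1$. From $U(\hat t)\le U(0)\le d$ we get $\|\chi_{\hat t}\|^2\le2d$. If $\hat t>T$, at most $2d/T^2$ of the $|x_i|$ exceed $T$. In that case, by Hölder's inequality,

$$V(\hat t)-V(T)\le2d/T^2+\sqrt{2d}\,(2d/T^2)^{1/4}\Big(\sum z_i^4\Big)^{1/4}.$$

The right side has mean at most $CdT^{-1/2}$.

For $t\le T$, round $t$ up to a multiple $t'$ of $1/T$. Then $V(t)\le V(t')+T^{-1}\sum|z_i|$. There are $T^2+1$ grid points, and $\mathrm{Var}\,V(t')\le C\lambda dT^2$ at each, by Lemma 5(a). Hence

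$$EV(\hat t)\le CdT^{-1/2}+CT^2\sqrt{\lambda d}.$$

Take $T=\lceil(d/\lambda)^{1/5}\rceil$. ∎
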